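\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rmm}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hG}{\widehat{G}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

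\title{The Price of Not Knowing the Noise in\\ Contextual Bandits with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second order bounds for contextual bandits summarize the reward noise by its variance, and can be attained without a model of the noise. They leave open whether the variance is the right summary, and how much a learner loses by having no model. We answer both questions for i.i.d.\ log-concave noise and adversarial contexts. For \emph{every} finite reward class $\F$, one algorithm that is told nothing about the noise matches the minimax regret of a learner that knows its shape, up to the regret of a two-armed bandit and a factor $\tO(\log|\F|)$. This factor is necessary: for every $L\le T$ there is a class with $\log|\F|=\tO(L)$ on which the regret is $\tO(T/L)$ if the noise law is known, and $\Omega(T)$ if only its mean and variance are. We also determine the worst case regret over classes of polynomial size with $A$ actions and eluder dimension $d$. Up to logarithms it is $\sup_{\tau\le1}\tau\min\{T,\,d/h(\tau),\,\sqrt{AT/h(\tau)}\}$, where $h(\tau)$ is the squared Hellinger distance between the noise and its shift by $\tau$. At constant variance, where second order bounds grow as $\sqrt T$, this rate can be $T^{1/3}$ or independent of $T$.
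\end{abstract}

\section{Introduction}

In a contextual bandit problem a learner repeatedly sees a context, picks an action and receives a noisy reward. In applications such as treatment assignment and recommendation the contexts rarely repeat, so the learner has to generalize across them. The usual way to make this possible is to assume that the reward function lies in a known class $\F$. Over $T$ rounds, optimistic least squares~\cite{russo} then has regret $\tO(\sqrt{dT\log|\F|})$, where $d$ is the eluder dimension. With $A$ actions, SquareCB~\cite{squarecb} has regret $\O(\sqrt{AT\log|\F|})$.

These guarantees do not improve when the rewards become more informative. Second order bounds do, because they replace $T$ by the total noise variance. They were developed for linear rewards (see~\cite{save}), and then for general classes under the assumption that the learner has a model of the whole reward distribution~\cite{wang}. Pacchiano~\cite{pacchiano} and Jia, Qian, Rakhlin and Wei~\cite{jia} removed the need for such a model. For a fixed unknown variance $\sigma^2$, the bound in~\cite{pacchiano} is $\tO(\sigma\sqrt{dT\log|\F|}+d\log|\F|)$. For a known variance,~\cite{jia} replaces $d$ by $A$ in the first term. It also shows that $\sigma\sqrt{\min(A,d)T}+\min(d,\sqrt{AT})$ is unavoidable in the worst case. Heavy tailed rewards are treated in~\cite{catoni}.

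Two questions remain. First, the variance need not measure how informative a reward is. With $n$ samples one can locate a uniform distribution to within $1/n$, but a Gaussian of the same variance only to within $1/\sqrt n$. What property of the noise governs regret? Second, the bounds above are worst case over all classes of a given dimension and all noise of a given variance. On the class and the noise that it actually faces, how much does a learner lose by having no noise model?

In statistics the second question is that of adaptive estimation~\cite{stone,bickel}. For symmetric log-concave errors, recent work attains the two-point testing rate without knowing the error law, in location estimation~\cite{cv,wanggao} and in linear regression~\cite{cs}. For symmetric unimodal errors this is impossible~\cite{cv}. In multi-armed bandits one can adapt to an unknown exponential family~\cite{baudry}. Bounds based on the decision-estimation coefficient~\cite{dec} apply to any class of models. However, they are worst case over that class and pay for its metric entropy, which is polynomial for log-concave densities. To our knowledge, neither question has been answered for contextual bandits with general function approximation.

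\paragraph{Contributions.} We study additive i.i.d.\ noise with an unknown law, and contexts chosen by an adaptive adversary.
\begin{itemize}
\item For every finite class, a single algorithm competes with the minimax regret under each known log-concave law of variance at least $T^{-2}$. It loses the regret of a two-armed bandit and a factor $\tO(\log|\F|)$ (Theorem~\ref{thm:every}). No structural assumption on $\F$ is made.
\item The factor $\log|\F|$ cannot be improved by more than powers of $\log T$ (Theorem~\ref{thm:price}). For large classes, knowing a log-concave noise law can reduce the regret from linear to polylogarithmic in $T$.
\item For each log-concave law we find the worst case regret in terms of $d$, $A$ and $T$, and attain it without knowing the law (Corollary~\ref{cor:rate}). The upper bound holds for every noise law. Up to logarithms it is never worse than the second order rate, and it can be polynomially better.
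\end{itemize}
Our noise assumption is stronger than that of~\cite{pacchiano,jia} in one respect, since the law does not change over time. On the other hand we need no boundedness, moments or symmetry. The results are statistical, and we make no claim of computational efficiency.

\section{Problem Definition}

Let $\X$ be a countable set of contexts and $\A$ a set of $A$ actions. The learner knows the horizon $T\ge3$ and a finite class $\F$ of at least two functions $\X\times\A\to[0,1]$. In round $t$ a randomized adversary, who knows the instance and sees the past, chooses $x_t$. The learner plays $a_t$ and observes $r_t$. We write $z_t=(x_t,a_t)$. An algorithm is a map from a history and a current context to a distribution over $\A$.

\begin{assumption}[Realizability with i.i.d.\ noise]
There are $f_\star\in\F$ and a law $P$ on $\RR$ such that $r_t=f_\star(z_t)+\xi_t$, where $\xi_t\sim P$ is independent of $z_t$ and of everything that precedes it.
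\end{assumption}

The regret is $\regret(T)=\sum_{t\le T}[\max_a f_\star(x_t,a)-f_\star(z_t)]$. Throughout, $\O$ and $\Omega$ hide universal constants, and $\tO$ hides in addition only powers of $\log T$.

Moving a constant from $P$ to $f_\star$ changes neither the data nor the regret. We therefore state our benchmark and our complexity measure for the class $\F+\RR=\{f+c:f\in\F,c\in\RR\}$. For a linear class this amounts to adding an intercept.

\begin{definition}[Known noise benchmark]
$\Rmm_n(\F,Q)$ is the infimum over algorithms of the worst case expected regret in $n$ rounds, when the noise law is $Q$ and the worst case is over reward functions in $\F+\RR$ and over adversaries. The algorithm may depend on $Q$.
\end{definition}

\begin{definition}[Eluder dimension~\cite{russo}]
A point $z$ is $\tau$-independent of $z_1,\dots,z_k$ if some $g,g'\in\F+\RR$ satisfy $\sum_i(g(z_i)-g'(z_i))^2\le\tau^2$ and $g(z)-g'(z)>\tau$. We write $d$ for the largest length of a sequence in which, for some common $\tau\ge1/T$, each point is $\tau$-independent of the earlier ones.
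\end{definition}

We use two measures of the noise. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Let $G$ be the distribution function of $P$, and let $\phi(u)=\arcsin\sqrt u$. For $\tau\ge0$ define
\[
h_P(\tau)=H^2(P,P+\tau),\qquad \rho_P(\tau)=\sup_{y}\big[\phi(G(y+\tau))-\phi(G(y))\big].
\]
Detecting a shift by $\tau$ takes about $1/h_P(\tau)$ samples. It takes about $1/\rho_P(\tau)^2$ samples if we may only count how many fall below a threshold.

\begin{lemma}\label{lem:moduli}
The following hold for every law $P$ and every $\tau>0$.
\begin{enumerate}
\item[(a)] $\rho_P$ is nondecreasing and subadditive, and $\rho_P(e)\ge\frac{e}{2\tau}\rho_P(\tau)$ for $0<e\le\tau$.
\item[(b)] If $\sigma>0$ is at least the standard deviation of $P$, or at least its interquartile range, then $\rho_P(\tau)\ge\frac12\min\{1,\tau/(8\sigma)\}$.
\item[(c)] $h_P(\tau)\ge\frac25\rho_P(\tau)^2$.
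\item[(d)] If $P$ has a log-concave density $p$, then $h_P(\tau)\le(1+\log T)\max\{\rho_P(\tau)^2,1/T\}$ and $h_P(\tau)\le\tau\|p\|_\infty$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:support}. The first bound in (d) is the reverse data processing inequality of~\cite{pjl}, as applied to log-concave laws in~\cite{cv}.

Let $\mathcal L$ be the set of log-concave laws whose density is at most $T$. It contains every log-concave law of variance at least $T^{-2}$, because $\|p\|_\infty\le1/\sigma$ for such densities~\cite{lv}. Let
\[
\Gamma_n(P)=\sup_{0<\tau\le1}\tau\min\{n,1/h_P(\tau)\}\ge1.
\]
By Theorem~\ref{thm:lower} with $d=A=2$, this is at most a constant times the minimax regret of a two-armed bandit with known noise $P$. Our main result is the following consequence of Theorems~\ref{thm:every} and~\ref{thm:price}.

\begin{theorem}[Simplified]
For every $\F$ there is one algorithm that satisfies, for all $P\in\mathcal L$,
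\[
\EE[\regret(T)]\le\tO(\log|\F|)\cdot\big(\Rmm_T(\F,P)+\Gamma_T(P)\big).
\]
The factor $\log|\F|$ is optimal up to powers of $\log T$.
\end{theorem}

\section{Predicting Rewards Without a Noise Model}\label{sec:predict}

Our algorithms play arbitrarily in round $1$ and then work in epochs $N<t\le\min(2N,T)$, for $N=1,2,4,\dots$. Each epoch uses the first $N$ rounds to estimate the noise law, and learns the rewards afresh. From now on an epoch is fixed, and sums over rounds range over that epoch. Set
\[
J=\lceil2\log_2T\rceil,\quad\epsilon=2^{-J-2},\quad\iota=\log(34|\F|^2T^5),\quad\gamma=\sqrt{18\iota/N},\quad\beta=6000(J+5)\iota .
\]
Thus $\beta=\tO(\log|\F|)$. Let $\mathcal U=\epsilon\mathbb Z\cap[-1,1]$, so that $|\mathcal U|\le17T^2$, and let $\F^+=\{f-u:f\in\F,u\in\mathcal U\}$. Functions in $\F^+$ take values in $[-1,2]$.

\subsection{Noise Estimation in Contextual Bandit Problems}

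In~\cite{pacchiano} the variance is estimated from least squares residuals. We need the whole distribution function, at a finer resolution than least squares gives. So we select a function whose residuals look alike on all the large groups of rounds that $\F$ can single out.

Let $D(G,G')=\sup_y|\phi(G(y))-\phi(G'(y))|$. Let $\mathcal S$ be the collection of sets
\[
\{s\le N:f(z_s)-f'(z_s)\le u\},\qquad f,f'\in\F,\ u\in\mathcal U,
\]
that have at least $N/2$ elements. It contains $[N]$. Write $\hG_{f,S}$ for the empirical distribution function of $\{r_s-f(z_s)\}_{s\in S}$, and define
\begin{equation}\label{eq:fit}
\widetilde f\in\arg\min_{f\in\F}\ \max_{S\in\mathcal S}D(\hG_{f,S},\hG_{f,[N]}),\qquad\hG=\hG_{\widetilde f,[N]}.
\end{equation}

\begin{lemma}[Noise estimation]\label{lem:calib}
With probability at least $1-1/T$ there is $u\in\mathcal U$, determined by $f_\star$ and the first $N$ rounds, such that $G_u(y)=G(y-u)$ satisfies
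\[
\phi(G_u(y-\epsilon))-\gamma\le\phi(\hG(y))\le\phi(G_u(y))+\gamma\qquad\text{for all }y.
\]
\end{lemma}

The proof is in Appendix~\ref{app:predict}. We call this event $\E$ and put $g_\star=f_\star-u\in\F^+$. The regret is the same for $g_\star$ as for $f_\star$, and in the current epoch $r_t-g_\star(z_t)$ has distribution function $G_u$.

\subsection{Online Prediction}

For each scale $\tau\in\mathcal T=\{1,2^{-1},\dots,2^{-J}\}$, let $y_\tau$ maximize $\phi(\hG(y+\tau))-\phi(\hG(y+\epsilon))$ over $y$. Put
\[
\theta^+_\tau=\phi(\hG(y_\tau+\tau))-\gamma,\qquad\theta^-_\tau=\phi(\hG(y_\tau+\epsilon))+\gamma,\qquad\eta_\tau=\max\{\theta^+_\tau-\theta^-_\tau,0\}.
\]
Our estimate of $\rho_P$ is
\[
\hrho(e)=6\bar\eta(e)+24\gamma,\qquad\bar\eta(e)=\max\big(\{0\}\cup\{\eta_\tau:\tau\in\mathcal T,\ \tau\le e\}\big).
\]
It is nondecreasing, and $\hrho^{\,2}\ge1/T$. Algorithm~\ref{alg:predict} predicts a weighted median and updates its weights using one bit of each reward, as in noisy binary search~\cite{bz}. A function that falls strictly between the two groups keeps its weight. This is what keeps the update valid at every scale.

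\begin{algorithm}[ht]
\caption{Median Prediction (one epoch)}\label{alg:predict}
\begin{algorithmic}[1]
\STATE Let $W$ be the uniform distribution on $\F^+$.
\FOR{each round $t$ of the epoch}
\STATE For every $z$, let $\hf_t(z)$ be a median of $g(z)$ under $g\sim W$.
\STATE Observe $z_t,r_t$. Draw $\tau\in\mathcal T$ uniformly, then $v\in\{\hf_t(z_t),\hf_t(z_t)-\tau\}$ uniformly.
\IF{$\eta_\tau>0$}
\STATE Set $\mathrm{Lo}=\{g:g(z_t)\le v\}$, $\mathrm{Hi}=\{g:g(z_t)\ge v+\tau\}$ and $b=\one(r_t\le v+y_\tau+\tau)$.
\STATE Let $p_{\rm Lo},p_{\rm Hi}$ be the Bernoulli laws with means $\sin^2\theta_\tau^+,\sin^2\theta_\tau^-$. Let $\bar p$ be their mixture with weights proportional to $W(\mathrm{Lo}),W(\mathrm{Hi})$.
\STATE Multiply $W$ by $p_{\rm Lo}(b)/\bar p(b)$ on $\mathrm{Lo}$ and by $p_{\rm Hi}(b)/\bar p(b)$ on $\mathrm{Hi}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:predict}
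Condition on the first $N$ rounds and suppose $\E$ holds. Let $e_t=|\hf_t(z_t)-g_\star(z_t)|$.
\begin{enumerate}
\item[(a)] $\rho_P(e)\le\hrho(e)\le6\rho_P(e)+\sqrt{\beta/N}$ for all $T^{-2}\le e\le3$.
\item[(b)] However the contexts and actions are chosen, $\sum_t\hrho(e_t)^2\le\beta$ with probability at least $1-1/T$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:predict}. For Gaussian noise, (b) bounds the sum of squared errors. For uniform noise it bounds the sum of absolute errors.

\section{Eluder Dimension Bounds for Every Noise Law}\label{sec:eluder}

We turn the predictions into confidence sets in the manner of~\cite{o2c}:
\[
\G_t=\Big\{g\in\F^+:\sum_{s<t}\hrho\big(|g(z_s)-\hf_s(z_s)|\big)^2\le\beta\Big\},\qquad\omega(z,\G_t)=\max_{g,g'\in\G_t}[g(z)-g'(z)].
\]
Algorithm~\ref{alg:eluder} has the same two modes as VarCB~\cite{jia}. It explores a plausible action if that action is very uncertain, and otherwise uses inverse gap weighting (Lemma~\ref{lem:igw}). The threshold between the modes is read off the estimated noise law. If $\G_t$ is empty the algorithm plays arbitrarily.

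\begin{algorithm}[ht]
\caption{Noise Adaptive Exploration (one epoch)}\label{alg:eluder}
\begin{algorithmic}[1]
\STATE Set $\rho_0=d\sqrt{\beta/(AN)}$. If $d\le A$ set $\tau_0=1/T$. Otherwise set $\tau_0=\min(\{3\}\cup\{\tau\ge1/T:\hrho(\tau)\ge7\rho_0\})$.
\STATE Set $\lambda=\hrho(\tau_0)\sqrt{AN/\beta}\,/\tau_0$.
\FOR{each round $t$ of the epoch}
\STATE Receive $x_t$. Let $\A_t$ be the set of actions that are optimal at $x_t$ for some $g\in\G_t$.
\STATE Let $\omega_t=\max_{a\in\A_t}\omega((x_t,a),\G_t)$. If $\omega_t>\tau_0$, play a maximizer.
\STATE Otherwise clip each $\hf_t(x_t,a)$ to $[\min_{g\in\G_t}g(x_t,a),\max_{g\in\G_t}g(x_t,a)]$. Play inverse gap weighting on $\A_t$ with these values and parameter $\lambda$.
\STATE Pass $(z_t,r_t)$ to Algorithm~\ref{alg:predict}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:eluder}
Suppose $\E$ holds and $\tau\ge1/T$. Every $g\in\G_t$ satisfies
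\[
\sum_{s<t}\min\{|g(z_s)-\hf_s(z_s)|,\tau\}^2\le5\tau^2\beta/\rho_P(\tau)^2 .
\]
Moreover, at most $81d\beta/\rho_P(\tau)^2$ rounds of the epoch have $\omega(z_t,\G_t)>\tau$.
\end{lemma}

The proof is in Appendix~\ref{app:eluder}. Truncation at $\tau$ plays the role that uncertainty filtering has in~\cite{pacchiano}.

\begin{theorem}\label{thm:eluder}
For every noise law $P$, Algorithm~\ref{alg:eluder} satisfies $\EE[\regret(T)]=\O(\Phi\log^2T)$, where
\[
\Phi=\sup_{0<\tau\le1}\tau\min\Big\{T,\ \frac{d\beta}{\rho_P(\tau)^2},\ \frac{\sqrt{AT\beta}}{\rho_P(\tau)}\Big\}\ge1 .
\]
\end{theorem}

\begin{proof}
It suffices to bound each epoch by $\O(\Phi\log T)$. By Lemma~\ref{lem:calib} and Proposition~\ref{prop:predict}(b), the rounds in which $\E$ fails or $g_\star\notin\G_t$ cost at most $2$ in expectation. We consider only the other rounds. In these, an optimal action $a^\star$ lies in $\A_t$. If $a\in\A_t$ is optimal for $g\in\G_t$, then at $x_t$,
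\[
g_\star(a^\star)-g_\star(a)\le[g_\star(a^\star)-g(a^\star)]+[g(a)-g_\star(a)]\le2\omega_t .
\]
Write $\rho=\rho_P$ and $m(\tau)=\min\{N,\,d\beta/\rho(\tau)^2,\,\sqrt{AN\beta}/\rho(\tau)\}$. Then $\tau m(\tau)\le3\Phi$ for $\tau\le3$. The second entry of $m(\tau)$ divided by the third equals $\rho_0/\rho(\tau)$.

\emph{Rounds with $\omega_t>\tau_0$.} These occur only if $\tau_0<3$. We claim that for $\tau\ge\tau_0$ the third entry of $m(\tau)$ can be dropped. If $d\le A$, it is at least the geometric mean of the other two. If $d>A$, then $\rho_0\ge\sqrt{\beta/N}$, so $7\rho_0\le\hrho(\tau_0)\le6\rho(\tau_0)+\rho_0$ and $\rho(\tau)\ge\rho_0$. This proves the claim. By Lemma~\ref{lem:eluder}, at most $81m(\tau)$ of these rounds have $\omega_t>\tau$. Their regret is therefore at most
\[
162\Big(\tau_0m(\tau_0)+\int_{\tau_0}^3m(\tau)\,d\tau\Big)=\O(\Phi\log T).
\]

\emph{Rounds with $\omega_t\le\tau_0$.} These cost at most $2\tau_0N$. Also, the clipped prediction for the played action has error at most $\min\{e_t,\tau_0\}$. By Lemma~\ref{lem:eluder}, applied at the last round with $g_\star\in\G_t$, the squares of these errors sum to at most $6\tau_0^2\beta/\rho(\tau_0)^2$. So Lemma~\ref{lem:igw} bounds the expected regret by
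\[
\frac{2AN}{\lambda}+\frac{3\lambda\tau_0^2\beta}{2\rho(\tau_0)^2}.
\]
If $\rho(\tau_0)\ge\sqrt{\beta/N}$, then $\rho(\tau_0)\le\hrho(\tau_0)\le7\rho(\tau_0)$ and this is at most $13\tau_0\sqrt{AN\beta}/\rho(\tau_0)$. Otherwise $N\le\sqrt{AN\beta}/\rho(\tau_0)$. In both cases the cost is at most $13\tau_0\min\{N,\sqrt{AN\beta}/\rho(\tau_0)\}$.

This is $\O(1)$ if $\tau_0<2/T$. If $\tau_0\ge2/T$, the choice of $\tau_0$ gives $\rho(\tau_0)\le2\hrho(\tau_0/2)\le14\rho_0$. The cost is then $\O(\tau_0m(\tau_0))=\O(\Phi)$.
\end{proof}

By Lemma~\ref{lem:moduli}(b), $\Phi=\O(\sigma\sqrt{\min(A,d)T\beta}+d\beta)$. For i.i.d.\ noise, and with $d$ measured on $\F+\RR$, this recovers both fixed variance rates of~\cite{pacchiano,jia}. Here $\sigma$ is unknown and may be the interquartile range. The next result shows that the finer dependence on the noise in $\Phi$ is the right one.

\begin{theorem}\label{thm:lower}
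Let $P$ be any law, $d,A\ge2$, $T\ge1$ and $0<\tau\le1$. There is a class with at most $A$ actions, eluder dimension at most $d$ and $|\F|\le d$ such that
\[
\Rmm_T(\F,P)=\Omega\Big(\tau\min\big\{T,\ d/h_P(\tau),\ \sqrt{AT/h_P(\tau)}\big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:eluder}. It uses the construction of~\cite{jia} with gaps of order $\tau$.

\begin{corollary}\label{cor:rate}
Let $P$ have a log-concave density, and let $A\ge2$ and $2\le d\le T$. Consider classes with at most $A$ actions, eluder dimension at most $d$ and $|\F|\le T$. Whether or not $P$ is known, the largest minimax regret among these classes is, up to powers of $\log T$,
\[
\sup_{0<\tau\le1}\tau\min\big\{T,\ d/h_P(\tau),\ \sqrt{AT/h_P(\tau)}\big\}.
\]
\end{corollary}

\begin{proof}
Replacing $\rho_P^2$ by $\max\{\rho_P^2,1/T\}$ does not change $\Phi$. Combine Lemma~\ref{lem:moduli}(d) with Theorems~\ref{thm:eluder} and~\ref{thm:lower}.
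\end{proof}

For example, suppose $h_P(\tau)\asymp\tau^\alpha$ with $1\le\alpha\le2$. Let $k=\min(A,d)$ and assume $d\le\sqrt{kT}$. The rate is then $d^{2/\alpha-1}(kT)^{1-1/\alpha}$. This is $\sqrt{kT}$ for Gaussian noise, $(dkT)^{1/3}$ for the semicircle law and $d$ for uniform noise. For $\alpha<2$ the eluder dimension enters the leading term even with two actions.

\section{Competing with a Learner That Knows the Noise}\label{sec:every}

Corollary~\ref{cor:rate} concerns the hardest class of a given dimension. On a particular class, a learner that knows $P$ may do far better. We now compete with that learner on every class.

\subsection{A Guarantee for Every Function Class}

Let $\kappa=4+\log T$. We write $Q\preceq P$ if $Q$ has a density and
\[
h_Q(\tau)\le\kappa/T\ \text{ for }\tau\le T^{-2},\qquad h_Q(\tau)\le\kappa\max\{\rho_P(\tau)^2,1/T\}\ \text{ for }T^{-2}\le\tau\le3 .
\]
By Lemma~\ref{lem:moduli}(d), $P\preceq P$ for every $P\in\mathcal L$. Lemma~\ref{lem:moduli}(b) gives two further examples. A fixed law with finite Fisher information $I$ has $h_P(\tau)\le I\tau^2/8$, and so satisfies $P\preceq P$ for large $T$. Any $P$ with interquartile range at most $\sigma$, where $\sigma\ge1/T$, satisfies $N(0,9\sigma^2)\preceq P$.

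An algorithm designed for one noise law has no guarantee under another, and contexts may never repeat, so we cannot clean the rewards by averaging. Instead we give the algorithm synthetic rewards, namely our prediction plus fresh noise of the law it expects. Prediction errors can mislead it, and we cannot tell when they have. We therefore run many copies and give each round to one of them. The total prediction error is small, so few copies are misled. Copies are selected according to their rank in predicted reward. This lets us charge the regret of a misled copy to the sound copies ranked just below it. Set
\[
M=\lceil40\kappa\beta\rceil,\qquad B=\lceil\log_2T\rceil+1,\qquad K=MB=\tO(\log|\F|),\qquad n=\lceil T/K\rceil .
\]

\begin{algorithm}[ht]
\caption{Ranked Copies with Synthetic Rewards (one epoch)}\label{alg:every}
\begin{algorithmic}[1]
\STATE Let $\mathcal Q$ be the set of laws $Q$ with a density such that $h_Q\le\kappa\hrho^{\,2}$ on $[0,3]$.
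\STATE Choose $\widehat Q\in\mathcal Q$ and an $n$-round algorithm $\mathsf A$ whose worst case regret $R$ for $\F+\RR$ under noise $\widehat Q$ is at most $\inf_{Q\in\mathcal Q}\Rmm_n(\F,Q)+1/K$. Start $K$ copies of $\mathsf A$.
\FOR{each round $t$ of the epoch}
\STATE Receive $x_t$. Let $p_i$ be the action distribution that copy $i$ would use at $x_t$.
\STATE Sort the copies by decreasing $\sum_ap_i(a)\hf_t(x_t,a)$, and cut the list into $B$ blocks of $M$ copies.
\STATE Pick block $b$ with probability $w_b=2^{-\min(b,B-1)}$, and a copy $i$ uniformly from that block.
\STATE Play $a_t\sim p_i$ and pass $(z_t,r_t)$ to Algorithm~\ref{alg:predict}.
\STATE Draw $\zeta_t\sim\widehat Q$. Append $z_t$ and the reward $y_t=\hf_t(z_t)+\zeta_t$ to the history of copy $i$ only.
\STATE If copy $i$ has now played $n$ rounds, replace it by a new copy.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The set $\mathcal Q$ contains all sufficiently wide Gaussians. Only finitely many functions $\hrho$ can occur, so the choice in line 2 raises no question of measurability.

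\begin{theorem}\label{thm:every}
For every finite class $\F$, every noise law $P$ and every $Q\preceq P$, Algorithm~\ref{alg:every} satisfies
\[
\EE[\regret(T)]\le\O(K\log^2T)\cdot\big(\Rmm_n(\F,Q)+\Gamma_n(Q)\big).
\]
\end{theorem}

Both $\Rmm_n$ and $\Gamma_n$ are nondecreasing in $n$, so the loss is at most a factor $\tO(\log|\F|)$. When both grow as $\sqrt n$ and $K\le T$, it is $\tO(\sqrt{\log|\F|})$.

For the analysis, let $q$ be the density of $\widehat Q$. To each copy attach the quantity
\[
X=\prod_s\sqrt{\frac{q(y_s-g_\star(z_s))}{q(y_s-\hf_s(z_s))}},
\]
where $s$ ranges over the rounds that the copy has played so far. A copy becomes \emph{spoiled} when first $|X-1|\ge1/2$, and stays spoiled. Until then it is \emph{sound}.

\begin{lemma}\label{lem:copies}
Condition on the first $N$ rounds and suppose $\E$ holds.
\begin{enumerate}
\item[(a)] With probability at least $1-2/T$, at most $M/2$ copies are spoiled during the epoch.
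\item[(b)] For each copy, the expected regret of the rounds in which it is selected while sound is at most $4R$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:every}.

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Fix an epoch. The failure of $\E$ costs at most $1$ in expectation, so condition on the first $N$ rounds and assume $\E$. By Proposition~\ref{prop:predict}(a) and $\hrho^{\,2}\ge1/T$, we have $Q\in\mathcal Q$. Hence $R\le\Rmm_n(\F,Q)+1/K$.

Consider a round that starts with at most $M/2$ spoiled copies, and condition on the past and on $x_t$. Let $\Delta_i$ be the expected regret of $p_i$, and let $\delta_i=\sum_ap_i(a)|\hf_t(x_t,a)-g_\star(x_t,a)|$. If $i$ precedes $i'$ in the sorted list, then
\[
\Delta_i\le\Delta_{i'}+\delta_i+\delta_{i'}.
\]
Each block has at least $M/2$ sound copies. For $i$ in a block $b<B$, averaging over the sound copies of block $b+1$ gives
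\[
\Delta_i\le\delta_i+\frac2M\sum_{i'\text{ sound, in block }b+1}(\Delta_{i'}+\delta_{i'}).
\]
Multiply by $w_b/M$ and sum over $i$ and $b<B$. Since $w_b\le2w_{b+1}$ and $w_B\le1/T$, the selected copy $i_t$ satisfies, conditionally,
\[
\EE[\Delta_{i_t}]\le1/T+5\,\EE[e_t]+4\,\EE[\Delta_{i_t}\one(i_t\text{ is sound})].
\]
At most $K+T/n\le2K$ copies are started in the epoch. By Lemma~\ref{lem:copies}, the expected regret of the epoch is therefore at most $3+5\,\EE\sum_te_t+32KR$.

It remains to bound $\sum_te_t$. On the event of Proposition~\ref{prop:predict}(b), for $\tau\le1$ the number of rounds with $e_t\ge\tau$ is at most
\[
\min\{T,\beta/\hrho(\tau)^2\}\le K\min\{n,1/h_Q(\tau)\}\le K\Gamma_n(Q)/\tau.
\]
Integrating over $\tau$ and using $e_t\le3$ gives $\sum_te_t\le1+K\Gamma_n(Q)(\log T+2)$. The complementary event adds at most $3$ to the expectation. Summing over the $\O(\log T)$ epochs completes the proof.
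\end{proof}

\subsection{The Factor $\log|\F|$ Is Necessary}

\begin{theorem}\label{thm:price}
Let $T$ exceed a universal constant and let $1\le L\le T$ be an integer. There are a class $\F$ with $\log|\F|=\O(L\log^2T)$ and a family $\mathcal P\subset\mathcal L$ of $4T$ laws, all with mean zero and the same variance, such that:
\begin{enumerate}
\item[(a)] $\Rmm_T(\F,P)+\Gamma_T(P)=\tO(T/L)$ for every $P\in\mathcal P$;
\item[(b)] on one fixed sequence of contexts, every algorithm has $\EE[\regret(T)]\ge T/6$ for some $f_\star\in\F$ and $P\in\mathcal P$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. The reward function has rare small jumps, whose sizes spell out the name of the best action. The noise has jumps of exactly the remaining sizes, so the law of their sum reveals nothing. A learner that knows the noise subtracts its contribution and reads the name. Any other learner would have to find out in which rounds the reward function jumps, and $\tO(L)$ bits suffice to hide this for $T$ rounds. The algorithm in (b) may know $\mathcal P$. So the price is not reduced even by a small and correct noise model of the kind assumed in~\cite{wang}.

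\section{Conclusion}

For i.i.d.\ log-concave noise, the worst case regret of contextual bandits is governed by the Hellinger distance between shifts of the noise, and the variance gives only an upper bound on it. Class by class, a learner without a noise model loses at most a two-armed term and a factor $\tO(\log|\F|)$, and for some classes it must lose that factor. We do not know whether the two-armed term can be removed from Theorem~\ref{thm:every}. The exact dependence on $\log|\F|$ in Theorem~\ref{thm:eluder} is also open, as is the existence of oracle-efficient algorithms with these guarantees.

\begin{thebibliography}{99}
\bibitem{o2c} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
\bibitem{baudry} D. Baudry, E. Kaufmann and O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. NeurIPS, 2020.
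\bibitem{bickel} P. Bickel. On adaptive estimation. \emph{Annals of Statistics}, 1982.
\bibitem{bz} M. Burnashev and K. Zigangirov. An interval estimation problem for controlled observations. \emph{Problems of Information Transmission}, 1974.
\bibitem{cs} S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem{cv} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem{eglnv} G. Even, O. Goldreich, M. Luby, N. Nisan and B. Veli\v{c}kovi\'c. Approximations of general independent distributions. STOC, 1992.
\bibitem{dec} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{squarecb} D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
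\bibitem{jia} Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? NeurIPS, 2024.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 2007.
\bibitem{pacchiano} A. Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv preprint, 2024.
\bibitem{pjl} A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Transactions on Information Theory}, 2023.
\bibitem{russo} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem{stone} C. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics}, 1975.
\bibitem{wang} K. Wang, O. Oertell, A. Agarwal, N. Kallus and W. Sun. More benefits of being distributional: second-order bounds for reinforcement learning. ICML, 2024.
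\bibitem{wanggao} Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
\bibitem{catoni} C. Ye, Y. Jin, A. Agarwal and T. Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.
\bibitem{save} H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT, 2023.
\end{thebibliography}

\appendix

\section{Supporting Results}\label{app:support}

We use three elementary facts. The Bernoulli laws with means $a$ and $b$ have $H^2=1-\cos(\phi(a)-\phi(b))$. On $[0,\pi/2]$ we have $1-\cos x\ge2x^2/5$ and $\cos x\le e^{-x^2/2}$. Finally, $|\phi(a)-\phi(b)|$ is at least $|\sqrt a-\sqrt b|$ and at least $|\sqrt{1-a}-\sqrt{1-b}|$.

\begin{lemma}[Inverse gap weighting~\cite{squarecb}]\label{lem:igw}
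Let $\widehat y\in\RR^k$ have a largest coordinate $\widehat a$, and let $\lambda>0$. Put $p_a=1/(k+\lambda(\widehat y_{\widehat a}-\widehat y_a))$ for $a\ne\widehat a$, and give the remaining mass to $\widehat a$. Then for every $y\in\RR^k$,
\[
\sum_ap_a(\max_by_b-y_a)\le\frac{2k}\lambda+\frac\lambda4\sum_ap_a(y_a-\widehat y_a)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
If $G_n$ is the empirical distribution function of $n$ i.i.d.\ samples from $G$, then $\PP(D(G_n,G)>x)\le2ne^{-nx^2}$.
\end{lemma}

\begin{proof}
By the quantile transform we may take $G$ uniform on $[0,1]$. The Chernoff bound and the inequality $\mathrm{KL}\ge-2\log(1-H^2)$ give $\PP(G_n(u)\ge a)\le e^{-n(\phi(a)-\phi(u))^2}$ for $a\ge u$. Suppose $\phi(G_n(u))>\phi(u)+x$ for some $u$, and write $G_n(u)=i/n$. Then $u<u_i:=\sin^2(\phi(i/n)-x)$, so $G_n(u_i)\ge i/n$. A union bound over $1\le i\le n$ gives $ne^{-nx^2}$. Downward deviations are symmetric.
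\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moduli}]
(a) Monotonicity and subadditivity follow from the definition. They give $\rho_P(\tau)\le\lceil\tau/e\rceil\rho_P(e)\le(2\tau/e)\rho_P(e)$.

(b) In either case there is $y$ with $G(y)\le1/4$ and $G(y+4\sigma)\ge3/4$; for the standard deviation this is Chebyshev's inequality. So $\rho_P(4\sigma)\ge\pi/6>1/2$, and (a) applies.

(c) Apply the data processing inequality to indicators of half-lines.

(d) Let $\rho=\max\{\rho_P(\tau),T^{-1/2}\}$. We may assume $\rho\le1$. By log-concavity, $p(y-\tau)/p(y)$ is nondecreasing on the support of $p$. So for $0<\lambda<1$, the part $S_\lambda$ of the support where this ratio is at most $(1-\lambda)^2$ is an initial segment. If it is nonempty and has right endpoint $y$, then $P(S_\lambda)=G(y)$ and $G(y-\tau)\le(1-\lambda)^2G(y)$. Hence
\[
\lambda\sqrt{P(S_\lambda)}\le\sqrt{G(y)}-\sqrt{G(y-\tau)}\le\rho.
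\]
It follows that
\[
\int\big(\sqrt{p(y)}-\sqrt{p(y-\tau)}\big)_+^2dy=\int_0^12\lambda P(S_\lambda)\,d\lambda\le\int_0^12\lambda\min\{1,\rho^2/\lambda^2\}\,d\lambda\le\rho^2(1+\log T).
\]
Reflecting $P$ leaves $\rho_P$ unchanged and gives the same bound for the negative part. The average of the two parts is $h_P(\tau)$. Finally, $H^2$ is at most the total variation distance, which for a unimodal density and its shift is at most $\tau\|p\|_\infty$.
\end{proof}

\section{Proofs of Section~\ref{sec:predict}}\label{app:predict}

\begin{proof}[Proof of Lemma~\ref{lem:calib}]
Fix a triple $(f,f',u)$. Whether $s$ belongs to the corresponding set is decided before $\xi_s$ is drawn. So the noise variables indexed by that set form an initial segment of an i.i.d.\ sequence. Apply Lemma~\ref{lem:conc} with $x=\gamma/3=\sqrt{2\iota/N}$ to every triple and every length between $N/2$ and $N$. Except with probability $17T^2|\F|^2\cdot2T^2e^{-\iota}=1/T$, we obtain
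\[
D(\hG_{f_\star,S},G)\le\gamma/3\qquad\text{for all }S\in\mathcal S.
\]
The objective in~\eqref{eq:fit} is then at most $2\gamma/3$ at $f_\star$, and hence also at $\widetilde f$.

The residuals of $\widetilde f$ are $\xi_s+\Delta_s$, where $\Delta_s=f_\star(z_s)-\widetilde f(z_s)\in[-1,1]$. Choose $u,u+\epsilon\in\mathcal U$ such that $[u,u+\epsilon]$ contains a median of $\Delta_1,\dots,\Delta_N$. Then $S_-=\{s:\Delta_s\le u+\epsilon\}$ and $S_+=\{s:\Delta_s\ge u\}$ belong to $\mathcal S$, and
\[
\hG_{\widetilde f,S_-}(y)\ge\hG_{f_\star,S_-}(y-u-\epsilon),\qquad\hG_{\widetilde f,S_+}(y)\le\hG_{f_\star,S_+}(y-u).
\]
Apply $\phi$. Replacing the left sides by $\hG$ costs $2\gamma/3$, and replacing $\hG_{f_\star,S_\pm}$ by $G$ costs $\gamma/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:predict}]
(a) Lemma~\ref{lem:calib} gives
\begin{equation}\label{eq:bracket}
\phi(G_u(y_\tau))\le\theta^-_\tau,\qquad\theta^+_\tau\le\phi(G_u(y_\tau+\tau)).
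\end{equation}
So $\eta_\tau\le\rho_P(\tau)$. Since $24\gamma\le\sqrt{\beta/N}$, the upper bound follows. The same lemma, the choice of $y_\tau$ and $\tau\ge4\epsilon$ give
\[
\eta_\tau\ge\rho_P(\tau-2\epsilon)-4\gamma\ge\rho_P(\tau)/2-4\gamma.
\]
Given $e\in[T^{-2},3]$, let $\tau$ be the largest element of $\mathcal T$ not exceeding $e$. Then $e\le3\tau$, so $\rho_P(e)\le3\rho_P(\tau)\le6\eta_\tau+24\gamma\le\hrho(e)$.

(b) The update preserves the total weight of $\mathrm{Lo}\cup\mathrm{Hi}$, so $W$ remains a probability distribution. Let $W_t$ be its value at the start of round $t$, and put $V_t=W_t(g_\star)^{-1/2}$. Condition on the past, on $z_t$ and on $(\tau,v)$. If $\eta_\tau=0$, or if $g_\star$ is in neither group, then $V_{t+1}=V_t$.

Otherwise $0<\theta_\tau^-<\theta_\tau^+<\pi/2$. Let $p_\star\in\{p_{\rm Lo},p_{\rm Hi}\}$ belong to the group that contains $g_\star$. If $g_\star\in\mathrm{Hi}$, then~\eqref{eq:bracket} gives $\PP(b=1)\le G_u(y_\tau)\le p_\star(1)$, and $\bar p/p_\star$ is largest at $b=1$. If $g_\star\in\mathrm{Lo}$, then $\PP(b=1)\ge G_u(y_\tau+\tau)\ge p_\star(1)$, and $\bar p/p_\star$ is smallest at $b=1$. In both cases
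\[
\EE[V_{t+1}/V_t]=\EE\sqrt{\bar p(b)/p_\star(b)}\le\sum_b\sqrt{\bar p(b)p_\star(b)}=1-H^2(\bar p,p_\star).
\]
Suppose now that $e_t\ge\tau$. For one of the two choices of $v$, the function $g_\star$ lies in one group while the other group has weight at least $1/2$, because $\hf_t(z_t)$ is a median. For that choice,
\[
|\sqrt{\bar p}-\sqrt{p_\star}|\ge\frac{|p_{\rm Lo}-p_{\rm Hi}|/2}{2(\sqrt{p_{\rm Lo}}+\sqrt{p_{\rm Hi}})}=\tfrac14|\sqrt{p_{\rm Lo}}-\sqrt{p_{\rm Hi}}|,
\]
so $H^2(\bar p,p_\star)\ge(1-\cos\eta_\tau)/16\ge\eta_\tau^2/40$. Averaging over the $2(J+1)$ choices of $(\tau,v)$ shows that
\[
V_{t+1}\exp\Big(\frac1{80(J+1)}\sum_{s\le t}\bar\eta(e_s)^2\Big)
\]
is a supermartingale. It starts at $|\F^+|^{1/2}$, and $V_t\ge1$. By Markov's inequality, $\sum_t\bar\eta(e_t)^2\le80(J+1)\iota$ with probability at least $1-1/T$. On this event,
\[
\sum_t\hrho(e_t)^2\le72\cdot80(J+1)\iota+1152N\gamma^2\le\beta.\qedhere
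\]
\end{proof}

\section{Proofs of Section~\ref{sec:eluder}}\label{app:eluder}

\begin{proof}[Proof of Lemma~\ref{lem:eluder}]
Write $\rho=\rho_P$, and note that $\beta/\rho^2\ge1$. For $T^{-2}\le e\le3$, Proposition~\ref{prop:predict}(a) and Lemma~\ref{lem:moduli}(a) give $\min\{e,\tau\}\le2\tau\hrho(e)/\rho(\tau)$. Errors in this range contribute at most $4\tau^2\beta/\rho(\tau)^2$. Smaller errors contribute at most $T^{-3}\le\tau^2$. This proves the first claim. Applying it at scale $2\tau$ gives, for all $g,g'\in\G_t$,
\begin{equation}\label{eq:pair}
\sum_{s<t}\min\{|g(z_s)-g'(z_s)|,2\tau\}^2\le80\tau^2\beta/\rho(\tau)^2.
\end{equation}
As in~\cite{russo}, we place the rounds with $\omega(z_t,\G_t)>\tau$ into buckets, in order of time. For such a round choose $g,g'\in\G_t$ with $g(z_t)-g'(z_t)>\tau$. Put $t$ in the first bucket, possibly empty, over which the sum of $(g-g')^2$ is at most $\tau^2$.

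Each bucket is a $\tau$-independent sequence, so it holds at most $d$ rounds. A bucket that is passed over contributes more than $\tau^2$ to~\eqref{eq:pair}, whether or not any of its terms is truncated. Hence at most $80\beta/\rho(\tau)^2+1\le81\beta/\rho(\tau)^2$ buckets are used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=h_P(\tau)$ and $k=\min(A,d)$. Clip $\sqrt{Th/k}$ to $[1,d/k]$ and round down, and call the result $m$. Use $k$ actions and $m$ contexts, shown cyclically, so that each context appears at least $T'=\lfloor T/m\rfloor\ge1$ times.

The function $f_0$ equals $1/2$ on a default action and $(1-\tau)/2$ on the others. For each pair $z=(x,a)$ with $a$ not the default, $f_z$ equals $(1+\tau)/2$ at $z$ and agrees with $f_0$ elsewhere. The class has $1+m(k-1)\le d$ functions. Its eluder dimension is at most $mk\le d$, since an independent sequence cannot repeat a point.

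Let $n_0=\lfloor\min\{1/(32h),T'/2\}\rfloor$. The event that $z$ is played at most $n_0$ times depends only on the first $n_0$ rewards at $z$, and on randomness that has the same law under $f_0$ and $f_z$. So its probabilities under $f_0$ and $f_z$ differ by at most $\sqrt{2n_0h}\le1/4$.

If this event has probability at most $1/2$ under $f_0$ for every $z$, the regret under $f_0$ is at least $m(k-1)(n_0+1)\tau/4$. Otherwise it has probability at least $1/4$ under some $f_z$, and the regret under $f_z$ is at least $T'\tau/16$. In either case the regret is $\Omega(\tau\min\{mk/h,T/m\})$.

This minimum is $T$ if $\sqrt{Th/k}\le1$. It is $\Omega(d/h)$ if $\sqrt{Th/k}\ge d/k$, and $\Omega(\sqrt{kT/h})$ in between. Finally, $\sqrt{kT/h}\ge\min\{T,d/h,\sqrt{AT/h}\}$.
\end{proof}

\section{Proofs of Section~\ref{sec:every}}

\subsection{Proof of Lemma~\ref{lem:copies}}\label{app:every}

(a) Give a copy the potential $U=1+4(X-1)^2$ while it is sound, and $U=2$ once it is spoiled. A new copy has $U=1$. Suppose a sound copy plays round $t$, and let $X',U'$ be its new values. Taking expectations over $\zeta_t$ alone,
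\[
\EE X'=X\big(1-h_{\widehat Q}(e_t)\big),\qquad\EE X'^2\le X^2.
\]
Since $X\le3/2$ and $U'\le1+4(X'-1)^2$, we get
\[
\EE U'\le U+12h_{\widehat Q}(e_t)\le U\exp\big(12h_{\widehat Q}(e_t)\big).
\]
Only one copy changes in each round. So the product of the potentials of all copies, including those already replaced, times $\exp(-12\sum_{s\le t}h_{\widehat Q}(e_s))$, is a supermartingale that starts at $1$. With probability at least $1-1/T$ it is at most $T$ at the end of the epoch.

By Proposition~\ref{prop:predict}(b) and $\widehat Q\in\mathcal Q$, we also have $\sum_th_{\widehat Q}(e_t)\le\kappa\beta$ with probability at least $1-1/T$. When both events hold, the number of spoiled copies is at most $(12\kappa\beta+\log T)/\log2\le M/2$.

(b) Number the copies in the order in which they are started, and fix copy $i$. Consider a modified process, with expectation $\EE'$, in which copy $i$ receives $g_\star(z_t)+\zeta_t$ in place of $\hf_t(z_t)+\zeta_t$. All other rules are unchanged.

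In the modified process, copy $i$ is the algorithm $\mathsf A$ facing the reward function $g_\star\in\F+\RR$, the noise $\widehat Q$ and a legitimate adversary. That adversary simulates the real environment, the predictor, the other copies and the selection rule. It presents $x_t$ whenever copy $i$ is selected. It can do so because selection depends on copy $i$ only through $p_i$, which is a known function of the history and the context, and because $a_t$ is drawn after the selection. If the epoch ends early, the adversary continues with arbitrary contexts. Regret terms are nonnegative, so the rounds played by copy $i$ have expected regret at most $R$ under $\EE'$.

Let $Y_t$ be the regret of round $t$ if copy $i$ plays it, and $0$ otherwise. Let $X_t$ be the value of $X$ for this copy at the start of round $t$. On histories up to the choice of $a_t$, $X_t^2$ is the density of the absolutely continuous part of the modified law with respect to the true law. Hence $\EE[X_t^2Y_t]\le\EE'[Y_t]$. A sound copy has $X_t^2\ge1/4$, so
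\[
\EE\sum_tY_t\one(i\text{ is sound at the start of round }t)\le4\,\EE'\sum_tY_t\le4R.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

\paragraph{Parameters.} Let $m\ge2$ be the least integer with $2^m\ge32Tm^6$. For $j\in\{0,1\}^m$, the triple $(\sum_kj_k,\sum_kkj_k,\sum_kk^2j_k)$ takes at most $8m^6$ values. So it is constant on some set $I\subset\{0,1\}^m$ of size $4T$. Let $\nu=2^{-\ell}$ be the largest power of two not exceeding $L/(100mT)$. Define $s$ by $e^s=(1-\nu)/(10m\nu)$, and put $s_k=s+k/m$ for $1\le k\le m$. Then $s\ge2$, and $m$, $\ell$ and $s$ are all $\O(\log T)$.

\paragraph{The noise laws.} Let $Y_0$ have density $y^2e^{-y}/2$ on $(0,\infty)$. For $v\in\{0,1,2\}^m$, let $\mu_v$ be the law of $Y_0+\sum_ks_kB_k$, where $B_k\sim\mathrm{Binomial}(v_k,\nu)$ and all terms are independent. For $v\in\{0,1\}^m$ the density of $\mu_v$ is proportional to $e^{-y}\psi(y)$, where
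\[
\psi(y)=\sum_{b\in\{0,1\}^m,\,b\le v}\Big(\prod_kc_k^{b_k}\Big)\Big(y-\sum_kb_ks_k\Big)_+^2,\qquad c_k=\frac{\nu e^{s_k}}{1-\nu}\le\frac e{10m}.
\]
The coefficient of $y_+^2$ is $1$, and all the coefficients sum to at most $e^{e/10}<\sqrt2$. For $y>0$ we thus have $\psi\le\sqrt2y^2$ and $\psi'\ge2y$, and almost everywhere $\psi''\le2\sqrt2$. So $\psi\psi''\le(\psi')^2$. Since $\psi'$ is Lipschitz, $\mu_v$ is log-concave.

For $j\in I$ let $\bar j=(1,\dots,1)-j$. By the choice of $I$, the laws $\mu_{\bar j}$ have a common mean $\bar y$ and a common variance. Let $P_j$ be the law of $(Y-\bar y)/T$ with $Y\sim\mu_{\bar j}$, and let $\mathcal P=\{P_j:j\in I\}$. These densities are at most $T$, so $\mathcal P\subset\mathcal L$. Their standard deviation is $\sigma=\O(\log T/T)$. By Lemma~\ref{lem:moduli}(b) and (c), $\Gamma_T(P_j)=\O(1+\sigma\sqrt T)=\O(1)$.

\paragraph{The class.} Let $\mathbb K$ be the field with $2^{m\ell}$ elements, and view each element as $m$ blocks of $\ell$ bits. For $o\in\mathbb K$ put
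\[
b_j(o)=\sum_kj_ks_k\one(\text{block $k$ of $o$ is zero}).
\]
For uniform $o$ these indicators are independent Bernoulli$(\nu)$ variables. The contexts are $x\in\mathbb K$ and the actions are pairs $(a,o)\in I\times\mathbb K$. For each $j\in I$ and each polynomial $w$ over $\mathbb K$ of degree less than $3L$, the class contains
\[
f_{j,w}(x,(a,o))=\tfrac12\one(a=j)+\tfrac1Tb_j(w(x)+o).
\]
Since $b_j\le m(s+1)$, these functions take values in $[0,1]$ for large $T$. Also $\log|\F|=\O(Lm\ell)=\O(L\log^2T)$.

\paragraph{The laws $\mu_v$ are separated.} We claim that for $v\ne v'$ in $\{0,1,2\}^m$ and every shift $c$,
\begin{equation}\label{eq:sep}
D(\mu_v,\mu_{v'}+c)\ge D_0,\qquad\text{where }D_0=\Omega\big(\sqrt\nu/(sm^4)\big).
\end{equation}
By symmetry assume $c\ge0$. Let $\delta=1/(8m)$ and $\chi=\PP(Y_0\le\delta)=\Omega(m^{-3})$. If $c>\delta/100$, the half-line $(-\infty,\delta/100]$ has mass $0$ under $\mu_{v'}+c$ and mass $\Omega(m^{-3})$ under $\mu_v$, and~\eqref{eq:sep} follows.

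Now let $c\le\delta/100$, and pick $k$ with $v_k\ne v'_k$. For $0\le i\le3$ let $C_i=(s_k+(i-3)\delta,\,s_k+(i-2)\delta]$, and define the linear functional
\[
\Psi(\mu)=\sum_{i=0}^3(-1)^{3-i}\binom3ie^{(i-3)\delta}\mu(C_i).
\]
Consider the law $\mu$ of $Y_0+y$. If $y\le s_k-3\delta$, then $e^{i\delta}\mu(C_i)$ is quadratic in $i$, so $\Psi(\mu)=0$. If $y\ge s_k+\delta$, all four cells have mass zero.

The law $\mu_{v'}+c$ is a mixture of such translates. Its offsets $y$ are $c$, the numbers $s_{k'}+c$, and numbers larger than $2s\ge s_k+1$. Only the offset $s_k+c$ contributes to $\Psi$. Therefore
\[
\Psi(\mu_{v'}+c)=v'_k\,\nu(1-\nu)^{|v'|-1}\,\PP(Y_0\le\delta-c)\in[0.95,1]\cdot v'_k\nu\chi,
\]
where $|v'|$ is the sum of the coordinates of $v'$. Here we used $2m\nu\le0.02$ and $\PP(Y_0\le0.99\delta)\ge0.99^3\chi$. The same computation applies to $\mu_v$, so the two values of $\Psi$ differ by at least $0.9\nu\chi$.

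The functional $\Psi$ is a combination of upper tail probabilities at points $y\ge s-1/2$, with absolute coefficients summing to at most $16$. So at one such point the two tail probabilities differ by at least $\nu\chi/18$. Both are at most $2m\nu+\PP(Y_0>s-1)=\O(s^2m\nu)$. Their square roots thus differ by $\Omega(\sqrt\nu\,\chi/(s\sqrt m))$, which proves~\eqref{eq:sep}.

\paragraph{Proof of (a).} Suppose the noise is known to be $P_i$, and the reward function is $f_{j,w}$ plus a constant. For $n_0=\lceil9D_0^{-2}\log(2T^2)\rceil=\tO(T/L)$ rounds, play a fixed $a$ with a fresh uniform $o$. We may assume $n_0\le T$. Whatever the contexts are, the values $Tr_t$ are i.i.d.\ from a translate of $\mu_{\bar i+j}$.

By Lemma~\ref{lem:conc}, with probability at least $1-1/T$ their empirical distribution function is within $D_0/3$ of that translate. By~\eqref{eq:sep} it then determines $\bar i+j$, and hence $j$. Play $(j,0)$ from then on, at a cost of at most $m(s+1)/T$ per round. The expected regret is at most $n_0+1+m(s+1)=\tO(T/L)$.

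\paragraph{Proof of (b).} Let $x_1,\dots,x_T$ be distinct, and fix an algorithm. Let $\PP_j$ be the law of the interaction under $f_{j,w}$ and $P_j$, with $w$ a uniformly random polynomial of degree less than $3L$. Let $\PP'_j$ be the same law, except that $w(x_1),\dots,w(x_T)$ are independent and uniform. Write $Z_t=b_j(w(x_t)+o_t)$, and let $E_j$ be the event that the algorithm never plays $a=j$.

Under $\PP'_j$, until $a=j$ is played, the rewards are i.i.d.\ and distributed as $(Y-\bar y)/T$ with $Y\sim\mu_{(1,\dots,1)}$. This law does not depend on $j$. The algorithm tries at most $T$ of the $4T$ values of $a$, so $\PP_j'(E_j)\ge3/4$ for some $j$. Fix this $j$. Under $\PP_j'$ the $Z_t$ are i.i.d., and each is nonzero with a probability $p\le m\nu\le L/(100T)$. By Markov's inequality, the event $E$ that at most $L$ of them are nonzero has probability at least $0.99$.

We next show that $\PP_j\ge\frac12\PP_j'$ on $E$, by an inclusion-exclusion argument as in~\cite{eglnv}. Consider the joint density of $(a_t,o_t,Z_t,\xi_t)_{t\le T}$. It is the product of the algorithm's action probabilities, the noise densities, and the probability over $w$ that $b_j(w(x_t)+o_t)=Z_t$ for all $t$. In the last factor the $o_t$ and $Z_t$ are held fixed, and only this factor differs between $\PP_j$ and $\PP'_j$.

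Suppose $r\le L$ of the $Z_t$ are nonzero. Under $\PP_j$ the values of $w$ are uniform and $3L$-wise independent. So the $r$ constraints with $Z_t\ne0$ hold with the same probability under both laws. Given the values of $w$ at those points, its other values are uniform and $2L$-wise independent. Apply the Bonferroni inequality of order $2L-1$ under $\PP_j$, and that of order $2L$ under $\PP_j'$. This shows that under $\PP_j$ the remaining $T-r$ constraints hold with conditional probability at least
\[
(1-p)^{T-r}-\binom{T-r}{2L}p^{2L}.
\]
The first term is their probability under $\PP_j'$, and it is at least $e^{-2pT}\ge e^{-L/50}$. The second is at most $(e/200)^{2L}\le\frac12e^{-L/50}$. Hence $\PP_j\ge\frac12\PP_j'$ on $E$.

It follows that $\PP_j(E_j)\ge\frac12(0.75-0.01)>1/3$. On $E_j$ every round has regret at least $1/2$. So the expected regret is at least $T/6$ on average over $w$, and therefore for some $w$.\qed

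\end{document}
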